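\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Sl}{\mathscr{S}}
\newcommand{\bQ}{\overline{Q}}
\newcommand{\bq}{\overline{q}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\renewcommand{\phi}{\varphi}

\begin{document}

\begin{center}
{\Large \textbf{A Central Limit Theorem over Polynomial Time Horizons for the Backward Interpretation of Feynman-Kac Formulae}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

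\begin{abstract}
We study the backward particle estimate of an additive functional under a Feynman-Kac path measure, when the time horizon $n$ grows with the number of particles $N$. We assume a drift condition and local bounds on the transition densities. We show that the error consists of an expansion in powers of $1/N$, whose coefficients are at most linear in $n$, and an asymptotically Gaussian fluctuation of order $\sqrt{n/N}$. With $K$ terms of the expansion subtracted, the central limit theorem holds whenever $n=o(N^{2K+1})$, and this range is optimal for every $K$. As a consequence, extrapolation in $N$ gives an estimate with a centred Gaussian error from $N=n^{\epsilon}$ particles, for any $\epsilon>0$. We also extend the known linear bound on the asymptotic variance to the optimal range of growth exponents, without the hypothesis on the backward densities under which it was proved.
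\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on a measurable space $\X$, let $(M_p)_{p\geq1}$ be Markov kernels on $\X$, and let $(G_p)_{p\geq 0}$ be bounded, strictly positive functions. The Feynman-Kac path measure is the probability measure
$$
\QQ_n(dx_{0:n})\propto\mu(dx_0)\prod_{p=1}^nG_{p-1}(x_{p-1})M_p(x_{p-1},dx_p),
$$
and its last marginal is written $\eta_n$; see \cite{delmoral}. In a hidden Markov model (HMM) these are the smoothing and prediction distributions. We are concerned with $\QQ_n(F_n)$ for additive functionals
\begin{equation}\label{eq:additive}
F_n(x_{0:n})=\sum_{p=0}^nf_p(x_p).
\end{equation}

A sequential Monte Carlo (SMC) algorithm with $N$ particles can estimate $\QQ_n(F_n)$ from its ancestral lines, but the asymptotic variance is then typically quadratic in $n$ \cite{poya}. The backward, or forward filtering backward smoothing, estimate $\QQ_n^N(F_n)$ does better. For fixed $n$ it satisfies the central limit theorem (CLT)
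\begin{equation}\label{eq:fixed}
\sqrt N\,[\QQ_n^N-\QQ_n](F_n)\Rightarrow\mathcal N(0,\sigma_n^2(F_n)),
\end{equation}
see \cite{dds1,dgmo}. Under strong mixing conditions, $\sigma_n^2(F_n)$ is $\mathcal O(n)$, the bias is $\mathcal O(n/N)$ and the $\mathbb L_r$ error is $\mathcal O(\sqrt{n/N}+n/N)$ \cite{dds1,dubarry}. Related bounds for cheaper variants are in \cite{paris,dau}.

Strong mixing rarely holds on non-compact spaces. For the filter, it was replaced by drift and local Doeblin conditions in \cite{whiteley,dmo}. Jasra \cite{jasra}, which is the work closest to ours, carried this over to the backward estimate. He assumes a multiplicative drift condition for a function $v$ and a global bound on the densities of the backward kernels. He proves \eqref{eq:fixed} for bounded functionals, and proves $\sigma_n^2(F_n)\leq c(n+1)$ when $|f_p|\leq v^\alpha$ with $\alpha<1/6$. Both statements concern the limit $N\to\infty$ at fixed $n$, and the case of growing $n$ is left open in \cite[Remark 3.1]{jasra}. More recently, Del Moral, Gerber and Jasra \cite{dgj1,dgj2} obtained time-uniform $\mathbb L_r$ bounds for time-homogeneous models on non-compact spaces. Their bounds cover the marginals, ancestral lines of given depth and lagged estimates.

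A CLT with $n$ proportional to $N$ is known for normalizing constants \cite{berard}. Expansions in $1/N$ for Feynman-Kac particle models at a fixed horizon are given in \cite{dpr}, and a first order analysis that includes backward estimates is in \cite{chan}. We do not know of a limit law for $\QQ_n^N(F_n)$ with growing $n$, even under strong mixing. The error bounds above cannot identify one, since for $n\gg N$ the fluctuation is hidden beneath the term $n/N$.

Under hypotheses on the model that are strictly weaker than those of \cite[Theorem 4.1]{jasra}, we prove the following.
\begin{enumerate}
\item Suppose that the $f_p$ grow more slowly than every power of $v$. There are numbers $b_{n,j}=\mathcal O(n)$ such that, for every $K\geq0$,
$$
[\QQ_n^N-\QQ_n](F_n)-\sum_{j=1}^K\frac{b_{n,j}}{N^j}
$$
is asymptotically $\mathcal N(0,\sigma_n^2(F_n)/N)$ whenever $n=o(N^{2K+1})$ (Theorem \ref{theo:clt}). This range of $n$ cannot be enlarged (Section \ref{sec:sharp}).
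\item A fixed linear combination of $K+1$ independent runs satisfies a CLT centred at $\QQ_n(F_n)$ over the same range (Corollary \ref{cor:extra}). Its error is of order $\sqrt{n/N}$ in probability, with no term $n/N$.
\item The bound $\sigma_n^2(F_n)\leq c(n+1)$ holds when $|f_p|\leq v^\alpha$ for some $\alpha<1/2$ (Theorem \ref{theo:var}). It can fail for $\alpha=1/2$.
\end{enumerate}

The main step is Proposition \ref{prop:expansion}. It shows that polynomials in the particle predictor and in the particle tangent measure satisfy a triangular system of recursions whose diagonal is exponentially stable. Several of the other ingredients are borrowed. The tangent measure is the particle filter derivative of \cite{poya}, which was analysed under strong mixing in \cite{dds2,tadic}. The two-copy argument in Lemma \ref{lem:swap} comes from \cite{klep,dfmp} and is also used in \cite{whiteley,jasra}; here we apply it to the random backward measure as well. Keeping a fixed fraction of the particles in a sub-level set is also the approach of \cite{dgj1}, and the ratio we use for this purpose is familiar from quasi-stationarity \cite{cv}. Extrapolation of weak error expansions goes back to \cite{talay}; see \cite{cst} for its use in the number of particles. A different way of reducing the smoothing bias, by particle Gibbs iterations, is studied in \cite{cardoso}.

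Section \ref{sec:prelim} contains the notation, the algorithm and the assumptions. The CLT is proved in Section \ref{sec:clt} and the variance bound in Section \ref{sec:var}. Section \ref{sec:ex} gives examples. Appendix \ref{app:model} proves the estimates on the model and uses only Section \ref{sec:prelim}. Appendix \ref{app:particles} builds on it to prove the estimates on the particles.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

All functions are measurable. For a measure $\xi$, a kernel $Q$ and a function $g$, we write $\xi(g)=\int g\,d\xi$ and $Qg(x)=\int Q(x,dy)g(y)$. For $w\geq1$ we put $\|g\|_w=\sup|g|/w$. The $\mathbb L_r$ norm under the law of the particles is $\|\cdot\|_r$, and under another law $\Pi$ it is $\|\cdot\|_{r,\Pi}$. The bounded Lipschitz distance between laws on $\mathbb R$, which metrizes weak convergence, is $d_{BL}$. Constants $c$ may change from line to line. Unless we say otherwise, they depend neither on $N$ nor on time indices.

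We suppose that $M_p(x,dy)=H_p(x,y)\lambda(dy)$ for a $\sigma$-finite measure $\lambda$, and set
$$
q_p(x,y)=G_{p-1}(x)H_p(x,y),\qquad Q_p(x,dy)=q_p(x,y)\lambda(dy).
$$
Dividing these by $\eta_{p-1}(G_{p-1})$ gives $\bq_p$ and $\bQ_p$, so that $\eta_{p-1}\bQ_p=\eta_p$. For $p\leq n$ let
$$
\bQ_{p,n}=\bQ_{p+1}\cdots\bQ_n,\qquad h_{p,n}=\bQ_{p,n}1,\qquad
\mathcal Q_{p,n}(x_p,dx_{p+1:n})=\prod_{k=p+1}^nQ_k(x_{k-1},dx_k),
$$
where $\bQ_{n,n}$ is the identity. Under $\QQ_n$ the coordinate $X_p$ has law $h_{p,n}\eta_p$, and for $p\leq s\leq n$
\begin{equation}\label{eq:forward}
h_{p,n}(x)\,\QQ_n[g(X_s)\mid X_p=x]=\bQ_{p,s}(h_{s,n}g)(x).
\end{equation}
The asymptotic variance in \eqref{eq:fixed} is
\begin{equation}\label{eq:sigma}
\sigma_n^2(F_n)=\sum_{p=0}^n\eta_p(\psi_{p,n}^2),\qquad
\psi_{p,n}(x)=h_{p,n}(x)\big\{\QQ_n[F_n\mid X_p=x]-\QQ_n(F_n)\big\}.
\end{equation}

\subsection{Algorithm and Estimate}

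For a probability measure $\xi$ define
$$
\Phi_p(\xi)=\frac{\xi Q_p}{\xi(G_{p-1})},\qquad M_{p,\xi}(y,dx)=\frac{\xi(dx)q_p(x,y)}{\xi(q_p(\cdot,y))}.
$$
On the $\Phi_p(\xi)$-null set where the last denominator is zero or infinite, put $M_{p,\xi}(y,\cdot)=\xi$. Then
\begin{equation}\label{eq:reversal}
\Phi_p(\xi)(dy)\,M_{p,\xi}(y,dx)=\frac{\xi(dx)Q_p(x,dy)}{\xi(G_{p-1})}.
\end{equation}

Let $\F_p$ be generated by the particles up to time $p$, with $\F_{-1}$ trivial. Given $\F_{p-1}$, the particles $X_p^1,\dots,X_p^N$ are independent with law $\phi_p^N$, where
$$
\phi_0^N=\mu,\qquad \phi_p^N=\Phi_p(\eta_{p-1}^N),\qquad \eta_p^N=\frac1N\sum_{i=1}^N\delta_{X_p^i}.
$$
The backward estimate is
$$
\QQ_n^N(dx_{0:n})=\eta_n^N(dx_n)\,\mathcal M_n^N(x_n,dx_{0:n-1}),\qquad
\mathcal M_n^N(x_n,dx_{0:n-1})=\prod_{p=1}^nM_{p,\eta_{p-1}^N}(x_p,dx_{p-1}).
$$
The same formula with $\eta_p$ in place of $\eta_p^N$ gives $\QQ_n$. For the functional \eqref{eq:additive} we have $\QQ_n^N(F_n)=\eta_n^N(T_n^N)$, where
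$$
T_0^N=f_0,\qquad T_p^N=f_p+M_{p,\eta_{p-1}^N}T_{p-1}^N.
$$
This recursion costs $\mathcal O(N^2)$ per time step. We define the $\F_{p-1}$-measurable objects
$$
\tau_p^N=T_p^N-\phi_p^N(T_p^N),\qquad \nu_p^N(g)=\phi_p^N(g\,\tau_p^N),
$$
and call $\nu_p^N$ the tangent measure. The exact counterparts are $T_p=\QQ_p[F_p\mid X_p=\cdot\,]$, $\tau_p=T_p-\eta_p(T_p)$ and $\nu_p(g)=\eta_p(g\tau_p)$. Both $\nu_p^N$ and $\nu_p$ vanish on constants.

\subsection{Assumptions}

Let $v:\X\to[1,\infty)$ and $C_d=\{v\leq d\}$.
\begin{itemize}
\item[(\textbf{A1})] For every $\epsilon>0$ there is $c(\epsilon)<\infty$ such that $Q_pv\leq\epsilon v+c(\epsilon)$ for all $p\geq1$.
\item[(\textbf{A2})] $\mu(v)<\infty$.
\item[(\textbf{A3})] There is $d_0$ such that, for each $d\geq d_0$, we have $0<\lambda(C_d)<\infty$ and there are $0<\epsilon_d^-<\epsilon_d^+<\infty$ with $\epsilon_d^-\leq q_p\leq\epsilon_d^+$ on $C_d\times C_d$ for all $p\geq1$.
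\item[(\textbf{A4})] $\sup_p\sup_xG_p(x)<\infty$.
\end{itemize}
The hypotheses of \cite[Theorem 4.1]{jasra} include (A2-4) and a multiplicative drift condition. The latter gives $Q_pv\leq cv^{1-\delta}$ and hence (A1). They also include
\begin{equation}\label{eq:jasra}
\frac{q_p(x,y)}{\eta_{p-1}(q_p(\cdot,y))}\leq c(\alpha)\,v(x)^\alpha v(y)^\alpha\qquad\text{for every }\alpha\in(0,1/2),
\end{equation}
which we do not need. Section \ref{sec:gauss} shows that \eqref{eq:jasra} excludes a basic linear Gaussian model.

Multiplying all the potentials by one constant changes neither $\QQ_n$ nor the algorithm, so under (A4) we take $G_p\leq1$. We also take $d_0\geq2\mu(v)$ and write $C=C_{d_0}$, so that $\mu(C)\geq1/2$.

Let $\Sl$ be the set of functions $g$ with $\|g\|_{v^\alpha}<\infty$ for every $\alpha>0$. A family of functions is \emph{bounded in} $\Sl$ if it is bounded in each of these norms. Sums and products preserve this property. Uniformly bounded families have it, and so do families with $|g(x)|\leq ce^{c|x|}$ when $v(x)=e^{\epsilon|x|^2}$.

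\section{Central Limit Theorem}\label{sec:clt}

\begin{theorem}\label{theo:clt}
Assume (A1-4), and let $F_n$ be given by \eqref{eq:additive} with $(f_p)_{p\geq0}$ bounded in $\Sl$. There are real numbers $(b_{n,j})_{n\geq0,j\geq1}$, not depending on $N$, with
$$
|b_{n,j}|\leq c(j)(n+1),\qquad b_{n,1}=-\sum_{p=0}^n\eta_p(h_{p,n}\psi_{p,n}),
$$
such that the following hold for every integer $K\geq0$. Write
$$
\mathcal E_{n,K}^N=[\QQ_n^N-\QQ_n](F_n)-\sum_{j=1}^K\frac{b_{n,j}}{N^j}.
$$
\begin{enumerate}
\item[(i)] For each integer $m\geq1$ there is $c<\infty$ with this property. For all $N\geq1$ and $n\leq N^m$, there are an event $\Omega$ with $\PP(\Omega^c)\leq cN^{-m}$ and a random variable $S$ with mean zero such that
$$
\|S\|_2\leq c\sqrt{\frac{n+1}{N}},\qquad
\big\|\II_\Omega\,\mathcal E_{n,K}^N-S\big\|_2\leq c\Big(\frac{\sqrt{n+1}}{N}+\frac{n+1}{N^{K+1}}\Big).
$$
\item[(ii)] If $N\to\infty$ and $n=n(N)=o(N^{2K+1})$, then
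$$
d_{BL}\bigg(\mathrm{Law}\Big(\sqrt{\frac{N}{n+1}}\;\mathcal E_{n,K}^N\Big),\ \mathcal N\Big(0,\frac{\sigma_n^2(F_n)}{n+1}\Big)\bigg)\longrightarrow0.
$$
\end{enumerate}
\end{theorem}

We use the martingale CLT in the following form \cite[Corollary 3.1 and the remarks after it]{hall}. Consider an array of martingale differences. Suppose that the row sums of the conditional variances converge in probability to a constant $s^2$, and that the row sums of the fourth moments tend to zero. Then the row sums converge in law to $\mathcal N(0,s^2)$.

\begin{proof}
The case $K=0$ follows from the case $K=1$ and the bound on $b_{n,1}$. So fix $K,m\geq1$ and let $n\leq N^m$. Step 3 will show that the coefficients do not depend on $K$ and $m$.

We use the notation of Appendix \ref{app:particles}. There $1=I_0\geq I_1\geq\cdots$ are indicators, and $I_p$ is $\F_{p-1}$-measurable. The statement $U=O(\epsilon)$ means that $\|U\|_r\leq c(r)\epsilon$ for every $r<\infty$, and $U=O_2(\epsilon)$ means this for $r=2$. We take $\Omega=\{I_{n+1}=1\}$, so that $\PP(\Omega^c)\leq cN^{-m-4K-4}$ by Lemma \ref{lem:apriori}.

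\textbf{Step 1: local errors.} Write $h_p=h_{p,n}$ and $\bar f_s=\eta_s(h_sf_s)$, and set
$$
a_p=\sum_{s=p+1}^n\bQ_{p,s}\big(h_s(f_s-\bar f_s)\big),\qquad y_p^N=h_p\tau_p^N+a_p,\qquad y_p=h_p\tau_p+a_p.
$$
By Lemmas \ref{lem:h} and \ref{lem:forget}(b), the functions $h_p$ and $a_p$ are bounded in $\Sl$, uniformly in $p\leq n$. By \eqref{eq:forward} and the backward form of $\QQ_n$,
$$
\QQ_n[F_n\mid X_p=\cdot\,]=T_p+\frac{a_p}{h_p}+\sum_{s=p+1}^n\bar f_s.
$$
Since $\eta_p(\psi_{p,n})=0$ and $\eta_p(h_p)=1$, it follows that $\psi_{p,n}=y_p-\eta_p(y_p)h_p$. Its particle version is
$$
\psi_p^N=y_p^N-\phi_p^N(y_p^N)h_p.
$$

Let $\Lambda_p(\xi)=\xi(h_pT_p^N+a_p)/\xi(h_p)+\sum_{s=p+1}^n\bar f_s$. Then $\Lambda_0(\mu)=\QQ_n(F_n)$ and $\Lambda_n(\eta_n^N)=\QQ_n^N(F_n)$. From \eqref{eq:reversal} and the identity $\bQ_{p+1}(h_{p+1}f_{p+1}+a_{p+1})=a_p+\bar f_{p+1}h_p$ we get $\Lambda_{p+1}(\phi_{p+1}^N)=\Lambda_p(\eta_p^N)$. Therefore
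$$
[\QQ_n^N-\QQ_n](F_n)=\sum_{p=0}^n\Delta_p,\qquad
\Delta_p=\Lambda_p(\eta_p^N)-\Lambda_p(\phi_p^N)=\frac{\eta_p^N(y_p^N)}{\eta_p^N(h_p)}-\frac{\phi_p^N(y_p^N)}{\phi_p^N(h_p)}.
$$

\textbf{Step 2: proof of (i).} Let $P(t)=\sum_{i=0}^{2K+1}(1-t)^i$, so that $1/t-P(t)=(1-t)^{2K+2}/t$. Put
$$
Y_p=\eta_p^N(y_p^N)P(\eta_p^N(h_p))-\phi_p^N(y_p^N)P(\phi_p^N(h_p)).
$$
By Lemma \ref{lem:apriori} and \eqref{eq:orders}, both $I_p(\eta_p^N(h_p)-1)$ and $I_p(\phi_p^N(h_p)-1)$ are $O(N^{-1/2})$. The numerators in $\Delta_p$, multiplied by $I_p$, are $O(1)$, and the denominators are bounded below on $\Omega$. With \eqref{eq:indicator} this gives
\begin{equation}\label{eq:delta}
I_{n+1}\Delta_p=I_pY_p+O_2(N^{-K-1}).
\end{equation}

Since $P(t)-(2-t)$ is divisible by $(1-t)^2$, the same estimates give
$$
I_pY_p=I_p[\eta_p^N-\phi_p^N](\psi_p^N)+O(N^{-1}).
$$
The first term on the right has conditional mean zero given $\F_{p-1}$. Hence, by the orthogonality of martingale differences,
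\begin{equation}\label{eq:mart}
\sum_{p=0}^nI_p\big(Y_p-\EE[Y_p\mid\F_{p-1}]\big)=S+O_2\Big(\frac{\sqrt{n+1}}{N}\Big),\qquad
S:=\sum_{p=0}^nI_p[\eta_p^N-\phi_p^N](\psi_p^N).
\end{equation}
Lemmas \ref{lem:apriori} and \ref{lem:tau} give $\EE[I_p\phi_p^N(|\psi_p^N|^r)]\leq c(r)$ for every $r$. Thus $\|S\|_2^2\leq c(n+1)/N$.

Now compute $\EE[Y_p\mid\F_{p-1}]$ by \eqref{eq:partition}. The terms without a factor $1/N$ cancel the second term of $Y_p$. So $\EE[Y_p\mid\F_{p-1}]=Z_p/N$, where $Z_p$ is a bounded combination of monomials at time $p$ in the sense of Appendix \ref{app:expansion}. By Proposition \ref{prop:expansion},
\begin{equation}\label{eq:Zp}
I_pZ_p=\sum_{j=0}^K\frac{z_{p,j}}{N^j}+\sum_{k<p}D_{k,p}+O_2(N^{-K-1}).
\end{equation}
Here $|z_{p,j}|\leq c$, and $D_{k,p}$ is a martingale difference at time $k$ with $\|D_{k,p}\|_2\leq c\rho_1^{p-k}N^{-1/2}$ for some $\rho_1<1$. The variables $\sum_{p=k+1}^nD_{k,p}$, $0\leq k<n$, are therefore orthogonal and $O_2(N^{-1/2})$. Setting $b_{n,j}=\sum_{p=0}^nz_{p,j-1}$, we obtain $|b_{n,j}|\leq c(n+1)$ and
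\begin{equation}\label{eq:drift}
\sum_{p=0}^nI_p\,\EE[Y_p\mid\F_{p-1}]=\sum_{j=1}^K\frac{b_{n,j}}{N^j}+O_2\Big(\frac{\sqrt{n+1}}{N^{3/2}}+\frac{n+1}{N^{K+1}}\Big).
\end{equation}
Finally, $\II_{\Omega^c}\sum_{j\leq K}b_{n,j}N^{-j}=O_2((n+1)N^{-K-1})$. Together with \eqref{eq:delta}, \eqref{eq:mart} and \eqref{eq:drift}, this proves (i).

\textbf{Step 3: the coefficients.} Fix $n$, let $N\to\infty$ and write $U=[\QQ_n^N-\QQ_n](F_n)$. By Step 2, $\|\II_\Omega U\|_2$ is bounded and
$$
\EE[\II_\Omega U]=\sum_{j=1}^Kb_{n,j}N^{-j}+\mathcal O(N^{-K-1}).
$$
Let $\Omega'$ be the event constructed from another pair $(K',m')$ with $K'\geq K$. Then
$$
\big|\EE[\II_\Omega U]-\EE[\II_{\Omega'}U]\big|\leq\|\II_\Omega U\|_2\,\PP(\Omega'^c)^{1/2}+\|\II_{\Omega'}U\|_2\,\PP(\Omega^c)^{1/2}=\mathcal O(N^{-K-1}).
$$
Hence the two constructions give the same $b_{n,1},\dots,b_{n,K}$.

To find $b_{n,1}$, expand the polynomial $(s,t)\mapsto sP(t)$ around $(\phi_p^N(y_p^N),\phi_p^N(h_p))$. This gives
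$$
I_pZ_p=I_p\Big\{P'(\phi_p^N(h_p))\,\cov_{\phi_p^N}(y_p^N,h_p)+\tfrac12\,\phi_p^N(y_p^N)\,P''(\phi_p^N(h_p))\,\var_{\phi_p^N}(h_p)\Big\}+O(N^{-1/2}).
$$
The left side tends to $z_{p,0}$ in probability, by \eqref{eq:Zp}. Since $P'(1)=-1$ and $P''(1)=2$, Lemmas \ref{lem:apriori}(d) and \ref{lem:bracket}(a) show that
$$
z_{p,0}=-\cov_{\eta_p}(y_p,h_p)+\eta_p(y_p)\var_{\eta_p}(h_p)=-\eta_p(h_p\psi_{p,n}).
$$

\textbf{Step 4: proof of (ii).} Take $m=2K+1$. After multiplication by $\sqrt{N/(n+1)}$, the remainder in (i) is at most
$$
cN^{-1/2}+c\sqrt{(n+1)/N^{2K+1}},
$$
which tends to zero. It therefore suffices to treat $\sqrt{N/(n+1)}\,S$. By Theorem \ref{theo:var}, whose proof uses only Appendix \ref{app:model}, the ratio $\sigma_n^2(F_n)/(n+1)$ is bounded. We may thus work along a subsequence on which it has a limit $s^2$.

The variable $\sqrt{N/(n+1)}\,S$ is the sum of
$$
\frac{I_p\{\psi_p^N(X_p^i)-\phi_p^N(\psi_p^N)\}}{\sqrt{N(n+1)}},\qquad0\leq p\leq n,\quad1\leq i\leq N,
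$$
and these are martingale differences when $(p,i)$ is ordered lexicographically. Their fourth moments sum to at most $c/(N(n+1))$. Their conditional variances sum to
$$
\frac1{n+1}\sum_{p=0}^nI_p\var_{\phi_p^N}(\psi_p^N).
$$
Each $\var_{\phi_p^N}(\psi_p^N)$ is one fixed polynomial in quantities $\phi_p^N(g(\tau_p^N)^i)$, with $i\in\{0,1,2\}$ and $g$ in a bounded subset of $\Sl$. Multiplied by $I_p$, these quantities are $O(1)$. By Lemmas \ref{lem:apriori} and \ref{lem:bracket}, they converge in $\mathbb L_1$ to $\eta_p(g\tau_p^i)$, uniformly in $p\leq n\leq N^m$. Therefore
$$
\max_{p\leq n}\ \EE\big|I_p\var_{\phi_p^N}(\psi_p^N)-\eta_p(\psi_{p,n}^2)\big|\longrightarrow0.
$$
The sum of the conditional variances thus converges to $s^2$, and the martingale CLT applies.
\end{proof}

\begin{rem}\label{rem:cases}
Taking $K=0$ shows that the Gaussian approximation \eqref{eq:fixed} needs no correction when $n=o(N)$. Suppose next that $n/N\to t\in(0,\infty)$, $b_{n,1}/n\to b$ and $\sigma_n^2(F_n)/n\to s^2$. Taking $K=1$ gives
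$$
[\QQ_n^N-\QQ_n](F_n)\Rightarrow\mathcal N(tb,ts^2).
$$
This is the regime of \cite{berard} raised in \cite[Remark 3.1]{jasra}. If the $f_p$ are uniformly bounded, then (i) with $m\geq K+1$ also gives the bias expansion $|\EE[\mathcal E_{n,K}^N]|\leq c(n+1)N^{-K-1}$ for $n\leq N^m$. The theorem makes no claim about horizons that grow faster than every power of $N$.
\end{rem}

The coefficients $b_{n,j}$ can be removed without being computed.

\begin{cor}\label{cor:extra}
Under the hypotheses of Theorem \ref{theo:clt}, run the algorithm independently with $N,2N,\dots,(K+1)N$ particles, and set
$$
\widetilde\QQ_n^N(F_n)=\sum_{i=1}^{K+1}\omega_i\,\QQ_n^{iN}(F_n),\qquad\omega_i=\frac{(-1)^{K+1-i}\,i^{K+1}}{i!\,(K+1-i)!}.
$$
If $N\to\infty$ and $n=o(N^{2K+1})$, then
$$
d_{BL}\bigg(\mathrm{Law}\Big(\sqrt{\frac{N}{n+1}}\,[\widetilde\QQ_n^N-\QQ_n](F_n)\Big),\ \mathcal N\Big(0,\frac{\sigma_n^2(F_n)}{n+1}\sum_{i=1}^{K+1}\frac{\omega_i^2}{i}\Big)\bigg)\longrightarrow0.
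$$
\end{cor}

\begin{proof}
For $0\leq j\leq K$, the sum $\sum_i\omega_ii^{-j}$ is the $(K+1)$-th forward difference of $x^{K+1-j}/(K+1)!$ at zero. It equals $1$ if $j=0$ and $0$ otherwise. Hence $[\widetilde\QQ_n^N-\QQ_n](F_n)=\sum_i\omega_i\mathcal E_{n,K}^{iN}$. Apply Theorem \ref{theo:clt}(ii) to each of these independent terms.
\end{proof}

For instance, suppose that $|b_{n,1}|$ is of order $n$, that $N=n^\epsilon$, and that one wants an error $o(\sqrt n)$ in probability. The estimate $\QQ_n^N(F_n)$ requires $\epsilon>1/2$, so its cost $nN^2$ is more than quadratic in $n$. The extrapolated estimate succeeds for any $\epsilon>0$, provided $2K+1>1/\epsilon$.

The CLT in \cite{jasra} also covers bounded functionals that are not additive, at a fixed horizon. For completeness we show that this case needs no drift condition and no bounds on the densities.

\begin{prop}\label{prop:fixed}
Suppose only that each $G_p$ is bounded and strictly positive. Then \eqref{eq:fixed} holds for every fixed $n$ and every bounded $F_n:\X^{n+1}\to\mathbb R$.
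\end{prop}

\begin{proof}
In this proof bounds may depend on $n$. Let $\bar\gamma_p^N=\prod_{k<p}\eta_k^N(G_k)/\eta_k(G_k)$ and $F^{(p)}(x_{0:p})=\int F_n(x_{0:n})\prod_{k=p+1}^n\bQ_k(x_{k-1},dx_k)$. Both are bounded. By \eqref{eq:reversal}, as in \cite{dds1},
\begin{equation}\label{eq:unnorm}
\bar\gamma_n^N\QQ_n^N(F_n)-\QQ_n(F_n)=\sum_{p=0}^n\bar\gamma_p^N\,[\eta_p^N-\phi_p^N](\mathcal M_p^NF^{(p)}).
\end{equation}
So for every $n$ and every bounded $F$, the estimate $\bar\gamma_n^N\QQ_n^N(F)$ is unbiased and converges in $\mathbb L_2$. In particular $\bar\gamma_n^N\to1$. By truncation, if $\QQ_n(|F|)<\infty$ then $\EE|\bar\gamma_n^N\QQ_n^N(F)-\QQ_n(F)|$ tends to zero and is at most $2\QQ_n(|F|)$.

Assume $\QQ_n(F_n)=0$ and let $1\leq p\leq n$. Let $A^N(y)$ and $B^N(y)$ be the integrals of $\bq_p(x_{p-1},y)$ and $\bq_p(x_{p-1},y)F^{(p)}(x_{0:p-1},y)$ against $\bar\gamma_{p-1}^N\QQ_{p-1}^N$. Let $A(y)$ and $B(y)$ be their integrals against $\QQ_{p-1}$. Since $\lambda(A)=1$, dominated convergence gives $A^N\to A$ and $B^N\to B$ in $\mathbb L_1(\PP\otimes\lambda)$. The map $(a,b)\mapsto b^2/a$, with value $0$ at the origin, is Lipschitz on $\{|b|\leq ca\}$. Hence, in probability,
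$$
\bar\gamma_p^N\phi_p^N\big((\mathcal M_p^NF^{(p)})^2\big)=\lambda\big((B^N)^2/A^N\big)\to\lambda(B^2/A)=\eta_p(\psi_{p,n}^2),
$$
while $\bar\gamma_p^N\phi_p^N(\mathcal M_p^NF^{(p)})=\lambda(B^N)\to0$. For $p=0$ we have $F^{(0)}=\psi_{0,n}$. The martingale CLT applied to \eqref{eq:unnorm} and Slutsky's lemma complete the proof.
\end{proof}

\section{Control of the Asymptotic Variance}\label{sec:var}

Write $\|f\|_{v^\alpha}=\sup_p\|f_p\|_{v^\alpha}$.

\begin{theorem}\label{theo:var}
Assume (A1-4) and let $\alpha\in(0,1/2)$. There is $c<\infty$ such that, for every $n\geq0$ and every additive functional \eqref{eq:additive} with $\|f\|_{v^\alpha}<\infty$,
$$
\sigma_n^2(F_n)\leq c\,\|f\|_{v^\alpha}^2\,(n+1).
$$
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:good} and \ref{lem:h}, for each $\beta<1$ we have $\QQ_n(v^\beta(X_s))=\eta_s(h_{s,n}v^\beta)\leq c(\beta)$. It follows that every moment of $h_{s,n}(X_s)$ under $\QQ_n$ is bounded uniformly in $s\leq n$.

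Choose $2<r<r'<1/\alpha$. Then $\|f_s(X_s)\|_{r',\QQ_n}\leq c\|f\|_{v^\alpha}$. For $U_p=\QQ_n[F_n\mid X_p]-\QQ_n(F_n)$, Lemma \ref{lem:forget}(a) gives
$$
\|U_p\|_{r,\QQ_n}\leq c\|f\|_{v^\alpha}\sum_{s=0}^n\rho_0^{|p-s|}\leq c\|f\|_{v^\alpha}.
$$
By H\"older's inequality,
$$
\eta_p(\psi_{p,n}^2)=\QQ_n\big(h_{p,n}(X_p)U_p^2\big)\leq\|h_{p,n}(X_p)\|_{r/(r-2),\QQ_n}\,\|U_p\|_{r,\QQ_n}^2\leq c\|f\|_{v^\alpha}^2.
$$
Summing over $p$ gives the result.
\end{proof}

\begin{rem}
For $\alpha=1/2$ the variance can grow exponentially. On $\X=\mathbb R$ take $M_p(x,\cdot)=\mathcal N(x/2,1)$, $G_p(x)=1-e^{-x^2}/2$ and $v(x)=e^{x^2/8}$. Then $Q_pv\leq cv^{1/3}$, and (A1), (A3), (A4) hold. For each $k\geq1$ we have $Q_1\cdots Q_k1(x)\to1$ as $x\to\infty$, so there is $x_k\geq k$ at which this function exceeds $1/2$. Let $\mu\propto\sum_kk^{-2}v(x_k)^{-1}\delta_{x_k}$, which satisfies (A2).

By Lemma \ref{lem:good}, $\inf_p\eta_p(C)>0$, so $\varrho:=\sup_p\eta_p(G_p)<1$. Hence $h_{0,n}(x_n)\geq\varrho^{-n}/2$. Take $f_0=v^{1/2}$ and $f_p=0$ for $p\geq1$. Then $\QQ_n(F_n)$ is bounded, by Lemma \ref{lem:h}. The contribution of the atom $x_n$ to the term $p=0$ in \eqref{eq:sigma} now gives $\sigma_n^2(F_n)\geq cn^{-2}\varrho^{-2n}$ for large $n$, with $c>0$.
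\end{rem}

\section{Examples}\label{sec:ex}

\subsection{A Linear Gaussian Model}\label{sec:gauss}

Every model covered by \cite[Theorem 4.1]{jasra} satisfies (A1-4). For one that is not covered, consider the HMM
$$
X_{p+1}=aX_p+W_p,\qquad Y_p=X_p+V_p,
$$
where $a\neq0$ and $X_0,W_p,V_p$ are independent $\mathcal N(0,1)$ variables. As in \cite{whiteley,jasra}, the observed sequence $(y_p)$ is supposed bounded, because our assumptions are uniform in time. Then $G_p(x)=e^{-(y_p-x)^2/2}\leq ce^{-x^2/4}$. With $v(x)=e^{\epsilon x^2}$ and $\epsilon<1/2$,
$$
Q_pv(x)\leq c\exp\Big\{\Big(\frac{\epsilon a^2}{1-2\epsilon}-\frac14\Big)x^2\Big\},
$$
which is bounded for small $\epsilon$. Thus (A1-4) hold, and Theorem \ref{theo:clt} applies whenever $|f_p(x)|\leq ce^{c|x|}$.

Now let $y_0=0$. For $p=1$ the left side of \eqref{eq:jasra} is proportional to
$$
\exp\Big\{-\frac{x^2}{2}-\frac{(y-ax)^2}{2}+\frac{y^2}{2+a^2}\Big\}.
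$$
The quadratic form is positive at $x=ay/(1+a^2)$, $y\neq0$, and hence on an open cone. So this function has an infinite moment of some order under the Gaussian measure $\mu\otimes\eta_1$. But (A1-2) give $\mu(v)\eta_1(v)<\infty$, and \eqref{eq:jasra} would then make all its moments finite. Hence no choice of $v$ satisfies the hypotheses of \cite{jasra}.

\subsection{Optimality of the Range of Horizons}\label{sec:sharp}

Let $\X=\{-1,1\}$ and $v\equiv1$, and let $\mu$ and every $M_p(x,\cdot)$ be uniform. Take $G_p(x)=1+ax$ with $a=1/\pi$, and $f_p=1/G_p$. Then (A1-4) hold and $\sigma_n^2(F_n)=na^2+\var_\mu(f_0)$. The particles are independent uniform signs. If $\bar X_p$ is their mean at time $p$, then
$$
[\QQ_n^N-\QQ_n](F_n)=\sum_{p<n}\Big(\frac1{1+a\bar X_p}-1\Big)+[\eta_n^N-\mu](f_n).
$$
The expectation of this error is $n\sum_{i\geq1}a^{2i}\EE[\bar X_0^{2i}]$, and the terms with $i>K$ contribute $\mathcal O(nN^{-K-1})$. Each $\EE[\bar X_0^{2i}]$ is a polynomial in $1/N$ with integer coefficients and lowest term $(2i-1)!!\,N^{-i}$. By Remark \ref{rem:cases}, $b_{n,j}=n\beta_j$, where $\beta_j$ is an integer polynomial in $a$ of degree $2j$. Since $a$ is transcendental, $\beta_j\neq0$ for every $j$.

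If $n/N^{2K+1}\to t\in(0,\infty)$, then Theorem \ref{theo:clt}(ii) with $K+1$ in place of $K$ gives
$$
\sqrt{\frac N{n+1}}\;\mathcal E_{n,K}^N\Rightarrow\mathcal N\big(\beta_{K+1}\sqrt t,\,a^2\big).
$$
This limit is not centred. The condition $n=o(N^{2K+1})$ is therefore sharp for every $K\geq0$.

\appendix

\section{Technical Results for the Feynman-Kac Model}\label{app:model}

Assumptions (A1-4) are in force in both appendices, with $G_p\leq1$. Under multiplicative drift, estimates like those below for $\eta_p$, $h_{p,n}$ and $\bQ_{p,n}$ are due to Whiteley \cite{whiteley}. We prove the versions that we need under (A1).

\subsection{Consequences of the Drift Condition}

Let $\alpha\in(0,1]$ and $w=v^\alpha$. Since $Q_p1\leq1$, H\"older's inequality gives $Q_pw\leq(Q_pv)^\alpha$. Thus (A1) also holds for $w$, and
\begin{equation}\label{eq:wdrift}
Q_pw\leq cw\ \text{ on }\X,\qquad Q_pw\leq\epsilon w\ \text{ outside }C_d,
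\end{equation}
for any $\epsilon>0$ and all large $d$, with $c$ independent of $\epsilon$ and $d$. Put $\kappa=\epsilon_{d_0}^-\lambda(C)$, so that $G_{p-1}\geq Q_p\II_C\geq\kappa\II_C$.

\begin{lem}\label{lem:good}
Let $\alpha\in(0,1]$ and $w=v^\alpha$. There is $R<\infty$ with the following properties. Call a probability measure $\xi$ \emph{good} if $\xi(w)\leq R\,\xi(C)$. Then $\mu(w)\leq R\,\mu(C)/4$, and for every good $\xi$ and $p\geq1$,
$$
\Phi_p(\xi)(w)\leq\frac R4\,\Phi_p(\xi)(C),\qquad\xi(C)\geq\frac1R,\qquad\xi(G_{p-1})\geq\frac\kappa R.
$$
In particular $\sup_p\eta_p(v)<\infty$, $\inf_p\eta_p(C)>0$ and $\inf_p\eta_p(G_p)>0$.
\end{lem}

\begin{proof}
Choose $d\geq d_0$ in \eqref{eq:wdrift} for $\epsilon=\kappa/8$. On $C_d$, the function $Q_pw$ is bounded and $Q_p\II_C\geq\epsilon_d^-\lambda(C)$. Hence $Q_pw\leq\kappa w/8+c_1Q_p\II_C$ on $\X$, for some constant $c_1$. For good $\xi$,
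$$
\frac{\Phi_p(\xi)(w)}{\Phi_p(\xi)(C)}=\frac{\xi(Q_pw)}{\xi(Q_p\II_C)}\leq\frac{\xi(w)}{8\,\xi(C)}+c_1\leq\frac R8+c_1.
$$
Take $R=\max\{8c_1,4\mu(w)/\mu(C)\}$. The two lower bounds follow from $w\geq1$ and $G_{p-1}\geq\kappa\II_C$. By induction every $\eta_p$ is good, and the choice $\alpha=1$ gives the last assertion.
\end{proof}

It follows that the kernels $\bQ_p$ also satisfy \eqref{eq:wdrift}. In particular they preserve boundedness in $\Sl$, uniformly in $p$.

\begin{lem}\label{lem:h}
For $\alpha\in(0,1)$ and $w=v^\alpha$ there is $c<\infty$ such that, for all $g$ and $p\geq 1$,
\begin{equation}\label{eq:DF}
\|\bQ_pg\|_w\leq\tfrac12\|g\|_w+c\,\eta_p(|g|).
\end{equation}
The family $(h_{p,n})_{p\leq n}$ is bounded in $\Sl$, and $\inf_{p\leq n}\inf_Ch_{p,n}>0$.
\end{lem}

\begin{proof}
Let $\epsilon>0$ and choose $d\geq d_0$ with $\bQ_pw\leq\epsilon w$ outside $C_d$. For $x\in C_d$ and $D\geq d$, splitting the integral at $C_D$ gives
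$$
\bQ_p|g|(x)\leq c\,\epsilon_D^+\lambda(\II_{C_D}|g|)+\|g\|_wD^{\alpha-1}\bQ_pv(x).
$$
As $\bQ_pv(x)\leq cd$, the last term is at most $\epsilon\|g\|_w$ for large $D$. Moreover $\inf_C\bQ_p|g|\geq\epsilon_D^-\lambda(\II_{C_D}|g|)$. Hence
\begin{equation}\label{eq:DF2}
\|\bQ_pg\|_w\leq\epsilon\|g\|_w+c(\epsilon)\inf_C\bQ_p|g|.
\end{equation}
Since $\inf_C\bQ_p|g|\leq\eta_p(|g|)/\eta_{p-1}(C)$, we obtain \eqref{eq:DF}.

Applying \eqref{eq:DF} to $h_{p+1,n}$ gives $\|h_{p,n}\|_w\leq\frac12\|h_{p+1,n}\|_w+c$. As $h_{n,n}=1$, these norms are bounded. Finally, for $p<n$, \eqref{eq:DF2} gives
$$
1=\eta_p(h_{p,n})\leq\eta_p(w)\|h_{p,n}\|_w\leq c\,\epsilon+c'(\epsilon)\inf_Ch_{p,n},
$$
with $c$ independent of $\epsilon$. Take $\epsilon=1/(2c)$.
\end{proof}

\subsection{Forgetting}

For $s\neq t$, let $\mathsf B_{s,t}^d$ be the set of paths that lie outside $C_d$ at more than $|t-s|/8$ of the times between $s$ and $t$, endpoints included.

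\begin{lem}\label{lem:swap}
Let $\Pi(dx_{0:n})\propto\prod_{k=1}^nq_k(x_{k-1},x_k)\prod_{k=0}^n\lambda_k(dx_k)$ be a probability measure, where the $\lambda_k$ are any $\sigma$-finite measures. Let $1\leq r<r'<\infty$, $d\geq d_0$ and $\vartheta_d=1-(\epsilon_d^-/\epsilon_d^+)^2$. For $s\neq t$ in $\{0,\dots,n\}$ and $g(X_s)\in\mathbb L_{r'}(\Pi)$,
$$
\big\|\Pi[g(X_s)\mid X_t]-\Pi(g(X_s))\big\|_{r,\Pi}\leq2\,\|g(X_s)\|_{r',\Pi}\Big(\vartheta_d^{|t-s|/2}+2\,\Pi(\mathsf B_{s,t}^d)\Big)^{\frac1r-\frac1{r'}}.
$$
\end{lem}

\begin{proof}
Let $X,X'$ be independent with law $\Pi$, and let $u$ be a bounded function. Then
$$
\cov_\Pi(g(X_s),u(X_t))=\tfrac12\,\Pi^{\otimes2}\big[(g(X_s)-g(X_s'))(u(X_t)-u(X_t'))\big].
$$
For $s\wedge t<k\leq s\vee t$, let $\chi_k$ be the indicator that $x_{k-1},x_{k-1}',x_k,x_k'$ all lie in $C_d$. Write
$$
q_k(x_{k-1},x_k)\,q_k(x_{k-1}',x_k')=(\epsilon_d^-)^2\chi_k+\tilde q_k.
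$$
By (A3), $\tilde q_k$ is non-negative and at most $\vartheta_d^{\chi_k}$ times the left side.

Expand the product over these $k$, and consider a term that contains a factor $(\epsilon_d^-)^2\chi_k$. Exchanging $x_j$ with $x_j'$ for all $j\geq k$ preserves the measure in this term and changes the sign of the integrand. The term is therefore zero. Only the product of all the $\tilde q_k$ remains. With $J=\sum_k\chi_k$ we obtain
$$
|\cov_\Pi(g(X_s),u(X_t))|\leq\tfrac12\,\Pi^{\otimes2}\big[|g(X_s)-g(X_s')|\,|u(X_t)-u(X_t')|\,\vartheta_d^J\big].
$$

A visit of either path outside $C_d$ makes at most two of the $\chi_k$ vanish. So $J\geq|t-s|/2$ unless one of the paths is in $\mathsf B_{s,t}^d$. Hence, for every $r''\geq1$,
$$
\Pi^{\otimes2}\big(\vartheta_d^{r''J}\big)\leq\vartheta_d^{|t-s|/2}+2\,\Pi(\mathsf B_{s,t}^d).
$$
Apply H\"older's inequality with exponents $r'$, $r/(r-1)$ and $r''=(1/r-1/r')^{-1}$. Taking the supremum over $u$ with $\|u(X_t)\|_{r/(r-1),\Pi}\leq1$ gives the result.
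\end{proof}

\begin{lem}\label{lem:occupation}
For every $\epsilon>0$ there are $d\geq d_0$ and $c<\infty$ such that, for all $s<t$ and $x_s\in\X$,
$$
\int\mathcal Q_{s,t}(x_s,dx_{s+1:t})\,\II_{\mathsf B_{s,t}^d}(x_{s:t})\,v(x_t)\leq c\,\epsilon^{t-s}v(x_s).
$$
\end{lem}

\begin{proof}
Fix $c_1\geq1$ with $Q_kv\leq c_1v$ for all $k$. Given $\theta>1$, choose $d$ with $Q_kv\leq v/\theta$ outside $C_d$. Then $\theta^{\II_{C_d^c}}Q_kv\leq c_1v$, and iteration gives
$$
\int\mathcal Q_{s,t}(x_s,dx_{s+1:t})\,\theta^{\#\{s\leq k<t\,:\,x_k\notin C_d\}}\,v(x_t)\leq c_1^{t-s}v(x_s).
$$
On $\mathsf B_{s,t}^d$ the exponent of $\theta$ is at least $(t-s)/8-1$. Choose $\theta$ with $c_1\theta^{-1/8}\leq\epsilon$.
\end{proof}

\begin{lem}\label{lem:forget}
\begin{enumerate}
\item[(a)] For $1\leq r<r'<\infty$ there are $c<\infty$ and $\rho_0\in(0,1)$ such that, for all $s,t\leq n$ and $g(X_s)\in\mathbb L_{r'}(\QQ_n)$,
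$$
\big\|\QQ_n[g(X_s)\mid X_t]-\QQ_n(g(X_s))\big\|_{r,\QQ_n}\leq c\,\rho_0^{|t-s|}\,\|g(X_s)\|_{r',\QQ_n}.
$$
\item[(b)] There is $\rho\in(0,1)$ such that, for every $\alpha\in(0,1/2]$, all $p\leq n$ and all $g$ with $\eta_n(g)=0$,
$$
\|\bQ_{p,n}g\|_{v^\alpha}\leq c(\alpha)\,\rho^{n-p}\,\|g\|_{v^\alpha}.
$$
Thus, if such functions $g$ range over a bounded subset of $\Sl$, so do the functions $\rho^{-(n-p)}\bQ_{p,n}g$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The case $s=t$ is trivial. For $s<t$,
$$
\QQ_n(\mathsf B_{s,t}^d)=\frac{\int\eta_s(dx_s)\,\mathcal Q_{s,t}(x_s,dx_{s+1:t})\,\II_{\mathsf B_{s,t}^d}(x_{s:t})\,h_{t,n}(x_t)}{\prod_{k=s}^{t-1}\eta_k(G_k)}.
$$
By Lemmas \ref{lem:good}, \ref{lem:h} and \ref{lem:occupation}, this is at most $c\,2^{-(t-s)}$ for a suitable fixed $d$. Since $\mathsf B_{s,t}^d=\mathsf B_{t,s}^d$, Lemma \ref{lem:swap} with $\Pi=\QQ_n$ gives (a) for either order of $s$ and $t$.

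(b) By \eqref{eq:forward} and part (a) with $r=1$ and $r'=2$,
$$
\eta_k(|\bQ_{k,n}g|)=\big\|\QQ_n[g(X_n)\mid X_k]\big\|_{1,\QQ_n}\leq c\,\rho_0^{n-k}\|g\|_{v^{1/2}}\leq c\,\rho_0^{n-k}\|g\|_{v^\alpha},
$$
where $\rho_0$ does not depend on $\alpha$. Iterating \eqref{eq:DF} proves the claim for any $\rho\in(\max\{1/2,\rho_0\},1)$.
\end{proof}

\section{Technical Results for the Central Limit Theorem}\label{app:particles}

Fix integers $K,m\geq1$ and a family $(f_p)$ bounded in $\Sl$. Let $r_0=4m+8K+8$. The word \emph{good} refers to Lemma \ref{lem:good} with $w=v^{1/r_0}$. Let $I_0=1$, and for $p\geq1$ let $I_p$ be the indicator that $\eta_0^N,\dots,\eta_{p-1}^N$ are all good.

We write $U=O(\epsilon)$ if $\|U\|_r\leq c(r)\epsilon$ for all $r<\infty$, and $U=O_2(\epsilon)$ if $\|U\|_2\leq c\epsilon$. By H\"older's inequality, $O(\epsilon)O(\epsilon')=O(\epsilon\epsilon')$. The letter $g$, with or without indices, denotes a deterministic function that ranges over a bounded subset of $\Sl$, so that $|g|^r\leq c(r)v$. Constants may depend on this subset and on $K$, $m$ and $(f_p)$. They are uniform in $N$ and in $p\leq n\leq N^m$.

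For an $\F_{p-1}$-measurable random function $y$ and $r\geq2$, the conditional Marcinkiewicz-Zygmund inequality gives
\begin{equation}\label{eq:MZ}
\big\|I_p[\eta_p^N-\phi_p^N](y)\big\|_r\leq c(r)\,N^{-1/2}\,\EE\big[I_p\,\phi_p^N(|y|^r)\big]^{1/r}.
\end{equation}

\subsection{Moment Bounds}

\begin{lem}\label{lem:apriori}
\begin{enumerate}
\item[(a)] There is $c_*\in(0,1)$ such that $\xi(G_p)\geq c_*$ and $\xi(h_{p,n})\geq c_*$ for every good $\xi$. This applies to $\phi_p^N$ when $I_p=1$, and to $\eta_p^N$ when $I_{p+1}=1$.
\item[(b)] $\EE[I_p\,\phi_p^N(v)]\leq c$.
\item[(c)] $\PP(I_{n+1}=0)\leq cN^{-m-4K-4}$.
\item[(d)] $I_p[\phi_p^N-\eta_p](g)=O(N^{-1/2})$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from Lemmas \ref{lem:good} and \ref{lem:h}.

(b) Use (A1) with $\epsilon=c_*/2$ to get $I_p\phi_p^N(v)\leq\frac12I_{p-1}\eta_{p-1}^N(v)+c$. Since $\EE[I_{p-1}\eta_{p-1}^N(v)]=\EE[I_{p-1}\phi_{p-1}^N(v)]$, the bound follows by iteration and (A2).

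(c) If $I_p=1$, then $1\leq\phi_p^N(w)\leq R\,\phi_p^N(C)/4$. Suppose also that $|[\eta_p^N-\phi_p^N](w)|\leq1$ and $|[\eta_p^N-\phi_p^N](C)|\leq2/R$. Then
$$
\eta_p^N(w)\leq2\phi_p^N(w)\leq\frac R2\,\phi_p^N(C)\leq R\,\eta_p^N(C),
$$
so $I_{p+1}=1$. By Markov's inequality, \eqref{eq:MZ} with $r=r_0$, and (b), we get $\PP(I_p=1,I_{p+1}=0)\leq cN^{-r_0/2}$. Sum over $p\leq N^m$.

(d) We may assume that $\eta_p(g)=0$. Let $\Psi_k(\xi)=\xi(\bQ_{k,p}g)/\xi(h_{k,p})$. Then $\Psi_0(\mu)=0$ and $\Psi_k(\eta_k^N)=\Psi_{k+1}(\phi_{k+1}^N)$. Hence
$$
\phi_p^N(g)=\sum_{k<p}\big\{\Psi_k(\eta_k^N)-\Psi_k(\phi_k^N)\big\}
=\sum_{k<p}\frac{[\eta_k^N-\phi_k^N](\bQ_{k,p}g)-\Psi_k(\phi_k^N)\,[\eta_k^N-\phi_k^N](h_{k,p})}{\eta_k^N(h_{k,p})}.
$$
By (a), (b), \eqref{eq:MZ} and Lemma \ref{lem:forget}(b), the $k$-th term multiplied by $I_p$ is $O(\rho^{p-k}N^{-1/2})$.
\end{proof}

\begin{lem}\label{lem:tau}
For every $r\geq1$, we have $\EE[I_p\,\phi_p^N(|\tau_p^N|^r)]\leq c(r)$ and $\eta_p(|\tau_p|^r)\leq c(r)$.
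\end{lem}

\begin{proof}
The second bound follows by summing Lemma \ref{lem:forget}(a) over $s$, with $t=n=p$ and $r'=2r$.

For the first, let $\Gamma_p(dx_{0:p})=\phi_p^N(dx_p)\mathcal M_p^N(x_p,dx_{0:p-1})$. This random measure has the form required in Lemma \ref{lem:swap}, because the denominator of each backward kernel depends on one coordinate only. Moreover
$$
\tau_p^N=\sum_{s=0}^pu_s,\qquad u_s=\Gamma_p[f_s(X_s)\mid X_p=\cdot\,]-\Gamma_p(f_s(X_s)).
$$
By \eqref{eq:reversal}, $\Gamma_{k+1}(dx_{0:k+1})=\QQ_k^N(dx_{0:k})Q_{k+1}(x_k,dx_{k+1})/\eta_k^N(G_k)$. The conditional mean of $\QQ_k^N$ given $\F_{k-1}$ is $\Gamma_k$, and $I_{k+1}/\eta_k^N(G_k)\leq I_k/c_*$. So for $\ell=p-s\geq1$ and any deterministic $U(x_{s:p})\geq0$, induction gives
$$
\EE[I_p\,\Gamma_p(U)]\leq c_*^{-\ell}\,\EE\big[I_s\,\phi_s^N(\mathcal Q_{s,p}U)\big].
$$
We apply this twice, using Lemma \ref{lem:apriori}(b), the bound $G_k\leq1$, and Lemma \ref{lem:occupation} with $\epsilon=c_*/2$. For a fixed $d$ we obtain
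$$
\EE[I_p\,\Gamma_p(v(X_s))]\leq c\,c_*^{-\ell},\qquad\EE[I_p\,\Gamma_p(\mathsf B_{s,p}^d)]\leq c\,2^{-\ell}.
$$

For any $\beta\in(0,1)$ we have $|f_s|^{2r}\leq c(r,\beta)v^\beta$. Jensen's inequality then gives $\EE[I_p\Gamma_p(|f_s(X_s)|^{2r})]\leq c(r,\beta)c_*^{-\beta\ell}$. By Lemma \ref{lem:swap} with $r'=2r$ and the Cauchy-Schwarz inequality,
$$
\EE[I_p\,\phi_p^N(|u_s|^r)]\leq c(r,\beta)\,c_*^{-\beta\ell/2}\big(\vartheta_d^{\ell/2}+2^{-\ell}\big)^{1/2}.
$$
For small $\beta$ this decays geometrically in $\ell$. The term $s=p$ is bounded by Lemma \ref{lem:apriori}(b). Minkowski's inequality completes the proof.
\end{proof}

We record two consequences. For $y=g$ or $y=g\tau_p^N$, the preceding lemmas and \eqref{eq:MZ} give
\begin{equation}\label{eq:orders}
I_p\,\phi_p^N(y)=O(1),\qquad I_p[\eta_p^N-\phi_p^N](y)=O(N^{-1/2}).
\end{equation}
Also, by H\"older's inequality and Lemma \ref{lem:apriori}(c), for $p\leq p'\leq n+1$,
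\begin{equation}\label{eq:indicator}
I_pU=O(1)\quad\text{implies}\quad(I_p-I_{p'})U=O_2(N^{-K-1}).
\end{equation}

\subsection{Expansion of Polynomial Statistics}\label{app:expansion}

A \emph{monomial at time $p$ of type $(e,j,l)$}, where $e\in\{0,1\}$ and $j,l\geq0$ are integers, is a random variable
$$
Z=N^{-j}\,\nu_p^N(g_0)^e\prod_{i=1}^l\phi_p^N(g_i),\qquad\text{with }\eta_p(g_i)=0\text{ for all }i.
$$
The $g_i$ do not depend on $N$. A \emph{bounded combination} is a linear combination of a bounded number of such terms, with types in a fixed finite set and with bounded deterministic coefficients that do not depend on $N$. We say that $(e',j',l')$ is \emph{later} than $(e,j,l)$ if $(-e',j',l')$ exceeds $(-e,j,l)$ lexicographically.

For $\F_{p-1}$-measurable functions $y_1,\dots,y_s$, grouping equal particle indices gives
\begin{equation}\label{eq:partition}
\EE\Big[\prod_{i=1}^s\eta_p^N(y_i)\,\Big|\,\F_{p-1}\Big]=\sum_\pi\frac{N(N-1)\cdots(N-|\pi|+1)}{N^s}\prod_{B\in\pi}\phi_p^N\Big(\prod_{i\in B}y_i\Big),
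\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,s\}$. Each coefficient is a polynomial in $1/N$. Its constant term is $1$ for the partition into singletons and $0$ otherwise.

Suppose that at most one $y_i$ has the form $g\tau_p^N$ and that the others have the form $g$. Every factor on the right of \eqref{eq:partition} is then of one of the forms
$$
\phi_p^N(g)=\eta_p(g)+\phi_p^N(g-\eta_p(g)),\qquad\nu_p^N(g)=\nu_p^N(g-\eta_p(g)).
$$
So \eqref{eq:partition} equals $\prod_i\phi_p^N(y_i)$ plus $1/N$ times a bounded combination of monomials. These monomials have $e=1$ if some $y_i$ contains $\tau_p^N$, and $e=0$ otherwise.

We also need the evolution over one time step. For $p\geq1$ write $\xi=\eta_{p-1}^N$, $\tau=\tau_{p-1}^N$ and $u=\bQ_p1-1$. The function $u$ is bounded and $\eta_{p-1}(u)=0$. By \eqref{eq:reversal},
\begin{align}
\phi_p^N(g)&=\frac{\xi(\bQ_pg)}{1+\xi(u)},\label{eq:rec1}\\
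\nu_p^N(g)&=\frac{\xi(\tau\bQ_pg)+\xi(\bQ_p(gf_p))}{1+\xi(u)}-\frac{\xi(\bQ_pg)\,\{\xi(\tau\bQ_p1)+\xi(\bQ_pf_p)\}}{(1+\xi(u))^2}.\label{eq:rec2}
\end{align}
To obtain \eqref{eq:rec2}, compute $\phi_p^N(gT_p^N)-\phi_p^N(g)\phi_p^N(T_p^N)$ and note that the result is unchanged when a constant is added to $T_{p-1}^N$. When $I_p=1$ we have $1+\xi(u)\geq c_*$.

\begin{prop}\label{prop:expansion}
Fix a type and a bounded subset of $\Sl$. There are $c<\infty$ and $\rho_1\in(0,1)$ with the following property. For every monomial $Z$ at time $p$ of this type, with functions in this subset, there are numbers $z_0,\dots,z_K\in[-c,c]$ such that, for all $N$ with $p\leq N^m$,
$$
I_pZ=\sum_{i=0}^K\frac{z_i}{N^i}+\sum_{k=0}^{p-1}D_k+O_2(N^{-K-1}).
$$
Here $D_k$ is $\F_k$-measurable, $\EE[D_k\mid\F_{k-1}]=0$ and $\|D_k\|_2\leq c\,\rho_1^{p-k}N^{-1/2}$. The same holds for bounded combinations of monomials.
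\end{prop}

\begin{proof}
The last assertion follows from the first by linearity. Let $Z$ have type $(e,j,l)$. By Lemma \ref{lem:apriori}(d) and \eqref{eq:orders}, $I_pZ=O(N^{-j-l/2})$. So the claim is trivial if $j>K$ or $l>2K+1$. Only finitely many types remain. We may therefore argue by induction, assuming the claim for all later types and all bounded subsets of $\Sl$. If $e=l=0$, then $Z=N^{-j}$ and the claim follows from Lemma \ref{lem:apriori}(c). From now on let $e+l\geq1$.

\textbf{One step back in time.} Let $p\geq1$. Substitute \eqref{eq:rec1} and \eqref{eq:rec2} into $Z$. Replace each negative power of $1+\xi(u)$ by its Taylor polynomial of degree $2K+1$ in $\xi(u)$, and call the result $Y$. Since $I_{p-1}\xi(u)=O(N^{-1/2})$, we have $I_p(Z-Y)=O(N^{-K-1})$. By \eqref{eq:orders} and \eqref{eq:indicator},
$$
I_pZ=I_{p-1}Y+O_2(N^{-K-1}).
$$

Write each factor $\xi(g)$ in $Y$ as $\eta_{p-1}(g)+\xi(g-\eta_{p-1}(g))$. Then $Y$ becomes a linear combination, with bounded coefficients, of a bounded number of products
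$$
N^{-j}\,\xi(\tau g_0')^{e'}\prod_{i=1}^{l'}\xi(g_i'),\qquad\eta_{p-1}(g_i')=0\text{ for }i\geq1.
$$
One of them has coefficient $1$, $(e',l')=(e,l)$ and $g_i'=\bQ_pg_i$ for all $i$. Every other one has either $e'<e$, or $e'=e$ and $l'>l$. Indeed, any other product with $e'=e$ contains an additional factor $\xi(u)$ or $\xi(\bQ_pg_0)$, and both $u$ and $\bQ_pg_0$ are $\eta_{p-1}$-centred.

Apply \eqref{eq:partition} at time $p-1$ to each product. The leading term is a monomial of type $(e',j,l')$. The other terms have the same $e'$ and a larger $j$. Hence
$$
\EE[Y\mid\F_{p-2}]=Z'+W,
$$
where $Z'$ is the monomial at time $p-1$ of type $(e,j,l)$ with functions $\bQ_pg_i$, and $W$ is a bounded combination of monomials at time $p-1$ of later types.

By \eqref{eq:orders}, replacing $\xi$ by $\phi_{p-1}^N$ changes $I_{p-1}Y$ by $O(N^{-1/2})$, and the result is $\F_{p-2}$-measurable. So the martingale difference $D'=I_{p-1}(Y-\EE[Y\mid\F_{p-2}])$ is $O(N^{-1/2})$. We have shown that
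\begin{equation}\label{eq:onestep}
I_pZ=I_{p-1}Z'+I_{p-1}W+D'+O_2(N^{-K-1}).
\end{equation}

\textbf{Iteration.} For $0\leq k\leq p$, let $Z^{(k)}$ be the monomial at time $k$ of type $(e,j,l)$ with functions $\bQ_{k,p}g_i$. Since $e+l\geq1$, the factor $\rho^{-(p-k)}$ can be absorbed into one of these functions. By Lemma \ref{lem:forget}(b), $\rho^{-(p-k)}Z^{(k)}$ is then a monomial whose functions lie in a bounded subset of $\Sl$ that does not depend on $k$ or $p$. Apply \eqref{eq:onestep} to it, multiply by $\rho^{p-k}$ and sum over $k$. This gives
\begin{equation}\label{eq:iterated}
I_pZ=Z^{(0)}+\sum_{k=1}^p\rho^{p-k}\Big\{I_{k-1}W_{k-1}+D_{k-1}'+O_2(N^{-K-1})\Big\}.
\end{equation}
Here $W_{k-1}$ is a bounded combination of monomials at time $k-1$ of later types, and $D_{k-1}'=O(N^{-1/2})$ is a martingale difference at time $k-1$. All bounds are uniform in $k$ and $p$.

Since $\phi_0^N=\mu$ and $\nu_0^N=\nu_0$, the term $Z^{(0)}$ is $N^{-j}$ times a bounded constant. Insert into \eqref{eq:iterated} the expansion of each $I_{k-1}W_{k-1}$ given by the induction hypothesis, with a common rate $\rho_2\in(0,1)$. The coefficients and the remainders are summed against $\rho^{p-k}$, so they obey the required bounds. The martingale differences at a given time $s<p$ add up to a variable whose $\mathbb L_2$ norm is at most
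$$
cN^{-1/2}\sum_{k=s+1}^p\rho^{p-k}\rho_2^{k-1-s}\leq c\,\rho_1^{p-s}N^{-1/2},
$$
for any $\rho_1\in(\max\{\rho,\rho_2\},1)$. This completes the induction.
\end{proof}

\subsection{Convergence of the Conditional Variances}

\begin{lem}\label{lem:bracket}
\begin{enumerate}
\item[(a)] $I_p[\nu_p^N-\nu_p](g)=O(N^{-1/2})$.
\item[(b)] As $N\to\infty$, $\EE\big[I_p\,|\phi_p^N(g(\tau_p^N)^2)-\eta_p(g\tau_p^2)|\big]\to0$, uniformly in $p\leq N^m$ and in $g$ in a bounded subset of $\Sl$.
\end{enumerate}
\end{lem}

\begin{proof}
Both differences vanish when $p=0$, so let $p\geq1$.

(a) We may assume that $\eta_p(g)=0$. In \eqref{eq:rec2}, both $I_p\xi(u)$ and $I_p\xi(\bQ_pg)$ are then $O(N^{-1/2})$. With \eqref{eq:orders} and Lemma \ref{lem:apriori}(d) we obtain
$$
I_p\,\nu_p^N(g)=I_p\big\{\nu_{p-1}^N(\bQ_pg)+\eta_p(gf_p)\big\}+O(N^{-1/2}).
$$
The exact version of \eqref{eq:rec2} reads $\nu_p(g)=\nu_{p-1}(\bQ_pg)+\eta_p(gf_p)$. Subtract and iterate down to time $0$. By Lemma \ref{lem:forget}(b), the error made at time $k$ is $O(\rho^{p-k}N^{-1/2})$, and these errors are summable.

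(b) Set
$$
A^N(y)=\eta_{p-1}^N(\bq_p(\cdot,y)),\qquad B^N(y)=\eta_{p-1}^N\big(\tau_{p-1}^N\,\bq_p(\cdot,y)\big),\qquad\theta^N=B^N/A^N.
$$
Define $A,B,\theta$ in the same way from $\eta_{p-1}$ and $\tau_{p-1}$. Then $\phi_p^N=A^N\lambda/\lambda(A^N)$, $\eta_p=A\lambda$ and
\begin{equation}\label{eq:theta}
\tau_p^N=f_p+\theta^N-\phi_p^N(f_p+\theta^N),\qquad\tau_p=f_p+\theta-\eta_p(f_p+\theta).
\end{equation}

We first show that, for every $d\geq d_0$,
\begin{equation}\label{eq:TV}
\EE\big[I_p\,\lambda(|A^N-A|+|B^N-B|)\big]\leq c(d)N^{-1/2}+c\,d^{-1/2}.
\end{equation}
Split $\bq_p$ into its parts on and off $C_d\times C_d$. The functions $\bq_p(\cdot,y)\II_{C_d}$, for $y\in C_d$, are uniformly bounded, and $\lambda(C_d)<\infty$. So by (a), Lemma \ref{lem:apriori}(d) and \eqref{eq:orders}, the first part contributes at most $c(d)N^{-1/2}$. For the second part,
$$
\int\bq_p(x,y)\,\II_{(C_d\times C_d)^c}(x,y)\,\lambda(dy)\leq d^{-1/2}\big\{v(x)^{1/2}\,\bQ_p1(x)+\bQ_p(v^{1/2})(x)\big\}\leq c\,d^{-1/2}v(x)^{1/2}.
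$$
By the Cauchy-Schwarz inequality and Lemmas \ref{lem:good}, \ref{lem:apriori}(b) and \ref{lem:tau}, this part contributes at most $c\,d^{-1/2}$. This proves \eqref{eq:TV}. Its left side therefore tends to zero uniformly in $p$.

By Jensen's inequality, $\lambda(A^N|\theta^N|^r)\leq c\,\eta_{p-1}^N(|\tau_{p-1}^N|^r)$ for $r\geq1$. Also $\lambda(A^N|g|^r)=\eta_{p-1}^N(\bQ_p|g|^r)$. Multiplied by $I_p$, both are $O(1)$, and their exact counterparts are bounded. Let $g_L$ be $g$ truncated to $[-L,L]$. For real $t$,
$$
\big|g\,t^2-g_L\min(t^2,L^2)\big|\leq|g|\,t^2\,(|g|+|t|)/L.
$$
The map $(a,b)\mapsto a\min(b^2/a^2,L^2)$ is Lipschitz on $(0,\infty)\times\mathbb R$. Consequently
$$
\EE\big[I_p\,|\lambda(gA^N(\theta^N)^2)-\lambda(gA\theta^2)|\big]\leq\frac cL+c(L)\,\EE\big[I_p\,\lambda(|A^N-A|+|B^N-B|)\big].
$$
Letting $N\to\infty$ and then $L\to\infty$ shows that the left side tends to zero uniformly.

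The corresponding statements for $\lambda(gA^N\theta^N)=\eta_{p-1}^N(\tau_{p-1}^N\bQ_pg)$ and $\lambda(gA^N)=\eta_{p-1}^N(\bQ_pg)$ follow from (a), Lemma \ref{lem:apriori}(d) and \eqref{eq:orders}. By \eqref{eq:theta}, $\phi_p^N(g(\tau_p^N)^2)$ is a polynomial in quantities of these three kinds and in $1/\lambda(A^N)$. Multiplied by $I_p$, all of them are $O(1)$, since $\lambda(A^N)\geq c_*$ when $I_p=1$. Part (b) now follows from H\"older's inequality.
\end{proof}

\end{document}
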